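\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\noindent{\it Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Individually Quasi-Leontief Utility Functions:\\ Existence of Efficient Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} A function on a product of partially ordered sets is regular individually quasi-Leontief if, in each variable separately, every nonempty upper level set consists of the points above a single point. Briec, Liang and Horvath proved that a maximizer on a product of comprehensive sets, if there is one, dominates an efficient maximizer. We determine when the existence of a maximizer can be removed from the hypotheses. For lattices of measurable functions, such as $\mathbb{R}^d_+$, $\ell^p_+$ and $L^p_+$, we characterize the comprehensive sets on which every such function has an efficient maximizer. On a product the condition is numerical: each factor has an interval of escape levels, and levels taken one from each factor must always add up to less than $1$. For arbitrary partially ordered sets we give a sufficient condition, with a converse. In finite dimension we also settle the problem for functions which need not be regular.

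\section{Introduction}

Let $u$ be a function from a product $X=X_1\times\cdots\times X_n$ of partially ordered sets to a totally ordered set. A point $x$ is efficient for $u$ if no other point below $x$ has a value at least $u(x)$. The main theorem of Briec, Liang and Horvath \cite[Theorem 3.1.5]{blh1} concerns an individually quasi-Leontief function $u$ and a product $S$ of comprehensive sets. It states that, \emph{if} $\arg\!\max(u;S)\neq\emptyset$, then every maximizer dominates an efficient maximizer. Those authors obtain the existence of a maximizer for globally quasi-Leontief functions, from a condition on the chains of $S$ \cite[Theorem 2.4.3]{blh1}. Their treatment of individually quasi-Leontief games \cite{blh2} assumes compact strategy spaces and continuous payoffs. We look for the sets $S$ on which the conclusion of the main theorem holds without assuming that a maximizer exists.

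\medskip\noindent
Section \ref{secposets} deals with arbitrary partially ordered sets. For regular functions it is enough that the chains of each factor $S_i$ be bounded above in $S_i$ and that all the factors but one be compact in an order theoretic sense, Theorem \ref{posets}. Proposition \ref{sharp} is a converse.

\medskip\noindent
Section \ref{secfunctions} gives the exact answer when the $X_i$ are lattices of measurable functions. After extraction of a subsequence, a sequence in $X_i$ has limiting upper quantiles $q_i(t)$, $0\leqslant t\leqslant1$. Our main result, Theorem \ref{main}, applies to any nonempty comprehensive set $S\subset X$, product or not. Every regular individually quasi-Leontief function has an efficient maximizer on $S$ if and only if, for every sequence in $S$ with such quantiles, there is $y\in S$ for which
\[
t_1+\cdots+t_n=1\quad\Longrightarrow\quad y_i\geqslant q_i(t_i)\ \hbox{ for at least one } i.
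\]
Call $t$ an escape level of $S_i$ if some sequence in $S_i$ has a quantile $q_i(t)$ which no element of $S_i$ dominates. For $S=\prod_iS_i$ the criterion becomes
\[
t_1+\cdots+t_n<1\quad\hbox{whenever each $t_i$ is an escape level of $S_i$,}
\]
Theorem \ref{sumrule}. It follows that the existence theorem of \cite{blh1} does not extend to individually quasi-Leontief functions, even on a product of two bounded budget sets of $L^2_+$. It also follows that, for each $n$, there is a set whose $n$-th power always carries an efficient maximizer while its $(n+1)$-th power does not. Regularity cannot be omitted: Section \ref{subsecnonreg} gives the much more restrictive condition which is necessary and sufficient without it in finite dimension.

\medskip\noindent
Several of the tools come from other subjects. Our upper level sets are order duals of the tensors of Shmuely \cite{shm}, see also \cite{ep}, except that empty sections are allowed. For two measure algebras they are closely related to the measurable relations of Arveson \cite{arv} and Weaver \cite{wea}. Stable sequences are due to R\'enyi \cite{ren}, and are one way of presenting Young measures. Kreisbeck and Zappale \cite{kz} use Young measures to characterize the weak$^*$ lower semicontinuous functionals of the form $\operatorname{ess\,sup}W(x(\omega),x(\omega'))$. Here the condition bears on the constraint set, and neither a representation nor weak semicontinuity of $u$ is assumed.

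\section{Efficient maximizers on partially ordered sets}\label{secposets}

We write $[n]=\{1,\dots,n\}$. The product $X=\prod_{i\in[n]}X_i$ is ordered coordinatewise and $\Lambda$ is a totally ordered set. We put $\up a=\{x:x\geqslant a\}$ and $\dn a=\{x:x\leqslant a\}$. A set is {\bf upward} if it contains $\up a$ whenever it contains $a$, and {\bf comprehensive} if it contains $\dn a$ whenever it contains $a$. Chains are nonempty. A family of sets is nested if it is a chain for inclusion.

\medskip\noindent
The following notions are those of \cite{blh1}. A function $v:X_i\to\Lambda$ is {\bf quasi-Leontief} if each set $\{v\geqslant v(x)\}$ has the form $\up v^\circ(x)$. Then $v$ is isotone, $v^\circ(x)\leqslant x$ and $v(v^\circ(x))=v(x)$. It is {\bf regular} if every nonempty set $\{v\geqslant\lambda\}$, $\lambda\in\Lambda$, has the form $\up a$. A function $u:X\to\Lambda$ is {\bf (regular) individually quasi-Leontief} if all its partial functions $u[x_{-i}]:a\mapsto u(x_{-i},a)$ are (regular) quasi-Leontief. A point $x$ is {\bf efficient} if it is minimal in $\{u\geqslant u(x)\}$.

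\subsection{Upper level sets and efficient points}

The {\bf sections} of a set $U\subset X$ are the sets $\{a\in X_i:(x_{-i},a)\in U\}$.

\begin{defn}
A set $U\subset X$ is a tensor if each of its nonempty sections has the form $\up a$.
\end{defn}

Thus $u$ is regular individually quasi-Leontief if and only if all the sets $\{u\geqslant\lambda\}$ are tensors.

\begin{lem}\label{infs}
A tensor $U$ is upward. If $\prod_iA_i\subset U$, where each $A_i$ is nonempty and has an infimum in $X_i$, then $(\inf A_1,\dots,\inf A_n)\in U$.
\end{lem}
\begin{pf}
A set $\up a$ is upward and contains the infimum of each of its nonempty subsets which has one. Apply this to one coordinate at a time.
\end{pf}

The next lemma is the main theorem of \cite{blh1}, applied to the product $\prod_i\dn x_i^\star$. We recall its proof.

\begin{lem}\label{descent}
Let $u$ be individually quasi-Leontief and let $S\subset X$ be comprehensive. Every $x^\star\in\arg\!\max(u;S)$ dominates an efficient point which belongs to $\arg\!\max(u;S)$.
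\end{lem}
\begin{pf}
Let $x^0=x^\star$, and obtain $x^i$ from $x^{i-1}$ by replacing the $i$-th coordinate with $u[x^{i-1}_{-i}]^\circ(x_i^\star)$. These points decrease and have the same value, so they are maximizers. Let $z\leqslant x^n$ with $u(z)\geqslant u(x^\star)$. From $(x^{i-1}_{-i},z_i)\geqslant z$ we get $u[x^{i-1}_{-i}](z_i)\geqslant u(x^{i-1})$, and therefore $z_i\geqslant x^i_i=x^n_i$. Hence $z=x^n$.
\end{pf}

\noindent{\bf Property (EM)} {\it A nonempty comprehensive set $S\subset X$ has Property (EM) if, for every $\Lambda$ and every regular individually quasi-Leontief function $u:X\to\Lambda$, the set $\arg\!\max(u;S)$ is nonempty and each of its points dominates an efficient maximizer.}

\medskip\noindent
By Lemma \ref{descent}, only nonemptiness has to be checked.

\subsection{Maximization on a product}

An upward subset $C$ of a partially ordered set is {\bf chain closed} if it contains the infimum of each of its chains which has an infimum.

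\begin{defn}
A set $S$ is inductive if every chain in $S$ has an upper bound in $S$. It is order compact if every nested family of chain closed upward sets, each of which meets $S$, has a common point in $S$.
\end{defn}

The bounded (CUC) sets of \cite[Theorem 2.4.3]{blh1} are inductive. Order compact sets are inductive, since each $\up a$ is chain closed. Order compactness is a chain version of compactness for the Scott topology of the opposite order \cite{gierz}. The two results below are modelled on the tube lemma and on the Kuratowski--Mr\'owka characterization of compact spaces.

\begin{expl}\rm
In the positive cone of a Banach lattice, the comprehensive hull of a norm compact set is order compact, because a chain closed upward set $C$ is norm closed. Indeed, let $x^k\in C$ with $\|x^k-x\|\leqslant2^{-k}$ and put $e=\sum_kk|x^k-x|$. The points $x+e/k\geqslant x^k$ form a chain in $C$ with infimum $x$.
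\end{expl}

\begin{thm}\label{posets}
Let $S_i\subset X_i$, $i\in[n]$, be nonempty comprehensive sets. If $S_1,\dots,S_{n-1}$ are order compact and $S_n$ is inductive, then $S=\prod_iS_i$ has Property (EM).
\end{thm}
\begin{pf}
Let $u$ be regular individually quasi-Leontief. For $\lambda\in u(S)$ put $W^n_\lambda=\{u\geqslant\lambda\}$ and, for $1<m\leqslant n$,
\[
W^{m-1}_\lambda=\Big\{x\in\prod_{i<m}X_i:\ (x,s)\in W^m_\lambda\hbox{ for some }s\in S_m\Big\}.
\]
We prove two statements by descending induction on $m$:

\smallskip\noindent
$(a_m)$ all the sections of the sets $W^m_\lambda$ are upward and chain closed;\\
$(b_m)$ a nested family of such sections in the $m$-th variable, each of which meets $S_m$, has a common point in $S_m$.

\smallskip\noindent
Statement $(a_n)$ is clear. If $\up a$ meets $S_n$ then $a\in S_n$, so $(b_n)$ follows from inductivity. Assume $(a_m)$ and $(b_m)$, with $m>1$. The sections of $W^{m-1}_\lambda$ are clearly upward. Let $C\subset X_i$ be a chain with infimum $c_0$ such that $(x_{-i},c)\in W^{m-1}_\lambda$ for all $c\in C$. The sections $\{s:(x_{-i},c,s)\in W^m_\lambda\}$, $c\in C$, are nested and meet $S_m$. They have a common point $s\in S_m$ by $(b_m)$, and $(x_{-i},c_0,s)\in W^m_\lambda$ by $(a_m)$. This proves $(a_{m-1})$, and $(b_{m-1})$ follows from order compactness.

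We now choose $y_1\in S_1,\dots,y_n\in S_n$ successively, so that $(y_1,\dots,y_m)\in W^m_\lambda$ for all $\lambda\in u(S)$. This is possible by $(b_m)$, since the sections of the sets $W^m_\lambda$ at $(y_1,\dots,y_{m-1})$ are nested and meet $S_m$. For $m=1$ they meet $S_1$ because $\lambda\in u(S)$. The point $y$ is a maximizer.
\end{pf}

\begin{prop}\label{sharp}
Assume that $X_1$ has a least element and that all its chains have an infimum. A nonempty comprehensive set $S_1\subset X_1$ is order compact if and only if $S_1\times X_2$ has Property (EM) for every nonempty inductive partially ordered set $X_2$.
\end{prop}
\begin{pf}
One implication is Theorem \ref{posets}. For the other, let $\mathcal C$ be a nested family of chain closed upward sets, each of which meets $S_1$, with $S_1\cap\bigcap\mathcal C=\emptyset$. Let $\Lambda$ consist of $X_1$ and of the intersections of subfamilies of $\mathcal C$. It is totally ordered by reverse inclusion. Let $X_2$ consist of a least element $\bot$ and of the pairs $(a,C)$ with $a\in C\in\Lambda$, where $(a,C)\leqslant(a',C')$ means that $a\geqslant a'$ and $C\supset C'$.

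Given a chain of pairs $(a_\alpha,C_\alpha)$, let $a=\inf_\alpha a_\alpha$. For each $\beta$ this infimum can be taken over the pairs above $(a_\beta,C_\beta)$, so $a\in C_\beta$. Hence $(a,\bigcap_\alpha C_\alpha)$ is an upper bound, and $X_2$ is inductive.

Put $u(x,(a,C))=C$ if $x\geqslant a$, and give $u$ the least value $X_1$ at all other points. Let $D\in\Lambda$. If $D=X_1$ then $\{u\geqslant D\}=X_1\times X_2$, which is a tensor. Otherwise the nonempty sections of $\{u\geqslant D\}$ are $\up a$ in the first variable and $\up(x,D)$ in the second. So $u$ is regular individually quasi-Leontief. Its values on $S_1\times X_2$ are the members of $\Lambda$ which meet $S_1$. A largest value would be contained in $\bigcap\mathcal C$, which is impossible.
\end{pf}

\section{Efficient maximizers on function lattices}\label{secfunctions}

From now on $(\Omega_i,\mu_i)$ is a probability space with a countably generated $\sigma$-algebra. This covers $\sigma$-finite measures too, since they can be replaced by equivalent probabilities. The set $L^0_+(\mu_i)$ of classes of finite nonnegative measurable functions is separable and metrizable for convergence in measure. Inequalities, infima and suprema are understood almost everywhere.

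\medskip\noindent
We assume that each $X_i\subset L^0_+(\mu_i)$ is a {\bf function lattice}: it contains $0$, the supremum of any two of its elements, the infimum of any sequence of its elements, and the supremum of any sequence of its elements which is bounded above in $X_i$. Examples are $\mathbb{R}^d_+$, $\mathbb{Z}^d_+$, $\ell^p_+$ and $L^p_+[0,1]$ for $1\leqslant p\leqslant\infty$, their order intervals $[0,b]$, and the lattice of all indicator functions.

\subsection{Tensors in a product of function lattices}

\begin{lem}\label{countable}
A set $U\subset X$ is a tensor if and only if its sections are upward and closed under infima of sequences. In particular $X$ is a tensor, and so is every intersection of tensors.
\end{lem}
\begin{pf}
The condition is clearly necessary. Assume that it holds. In a nonempty section, take a minimizing sequence for $I(a)=\int a/(1+a)\,d\mu_i$. Its infimum $a_0$ minimizes $I$ on the section. For every $a$ in the section we have $I(a\wedge a_0)=I(a_0)$, hence $a\geqslant a_0$.
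\end{pf}

The next lemma is a lattice form of the union bound which underlies the quantile inequalities of Embrechts, Liu and Wang \cite{elw}.

\begin{lem}\label{quantile}
Let $U$ be a tensor, let $x^1,\dots,x^N\in U$ and let $w$ be a probability on $[N]$. If $s_i\geqslant0$ and $\sum_is_i<1$, then $U$ contains the point $z$ defined by
\begin{equation}\label{eqz}
z_i=\bigwedge_{D\subset[N],\ w(D)\leqslant s_i}\ \ \bigvee_{k\notin D}x_i^k .
\end{equation}
\end{lem}
\begin{pf}
If $w(D_i)\leqslant s_i$ for all $i$, then some index $l$ belongs to none of the sets $D_i$. The point $(\bigvee_{k\notin D_i}x^k_i)_{i\in[n]}$ dominates $x^l$, so it is in $U$. Apply Lemma \ref{infs}.
\end{pf}

\begin{prop}\label{closed}
Every tensor $U$ is closed in $X$ for convergence in measure.
\end{prop}
\begin{pf}
Let $x^k\in U$ converge to $y\in X$. Passing to a subsequence, we can assume convergence almost everywhere.

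Suppose first that the sequence is bounded above in $X$. The points $v^k=\sup_{l\geqslant k}x^l$ are in $U$ and decrease to $y$. Each point $(v_1^{k_1},\dots,v_n^{k_n})$ dominates some $v^k$, so it is in $U$. By Lemma \ref{infs}, $y\in U$.

In general we use the near unanimity operation, in the sense of \cite{bp},
\[
\nu(a^0,\dots,a^n)=\bigwedge_{j=0}^n\ \bigvee_{k\neq j}a^k .
\]
It maps $U^{n+1}$ into $U$, by Lemma \ref{quantile} with $w$ uniform and $s_i=1/(n+1)$. We show by induction on $j$ that its value is still in $U$ when the first $j$ arguments are equal to $y$ and the others are in $U$. If this holds for some $j\leqslant n$, then the points $\nu(y,\dots,y,x^k,a^{j+1},\dots,a^n)$ are in $U$. They converge almost everywhere, and they are bounded above by the supremum of the $n$ arguments other than $x^k$. The bounded case gives the claim for $j+1$. For $j=n+1$ we obtain $y\in U$.
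\end{pf}

\subsection{Quantiles and caps of a sequence}

Throughout, $r$ and $r_i$ denote positive rational numbers.

\begin{defn}
A sequence $(x^k_i)_k$ in $X_i$ is stable if, for every $r$, the functions $\one_{\{x_i^k\geqslant r\}}$ converge weakly in $L^2(\mu_i)$ to a function $g_{i,r}$. Its quantiles are the functions with values in $[0,\infty]$ given by
\[
q_i(t)(\omega)=\sup\{r:g_{i,r}(\omega)\geqslant t\},\qquad 0\leqslant t\leqslant1,
\]
where $\sup\emptyset=0$. A sequence in $X$ is stable if all its coordinates are.
\end{defn}

By weak compactness and a diagonal argument, every sequence has a stable subsequence. A subsequence of a stable sequence has the same quantiles. The map $t\mapsto q_i(t)$ is nonincreasing, and $q_i(0)=\infty$. For $y_i\in X_i$ the definition gives
\begin{equation}\label{notabove}
y_i\not\geqslant q_i(t)\iff\mu_i\big(\{y_i<r\}\cap\{g_{i,r}\geqslant t\}\big)>0\ \hbox{ for some }r.
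\end{equation}
Let $\Delta=\{t\in[0,1]^n:\sum_it_i=1\}$.

\begin{defn}
A point $y\in X$ is a cap of a stable sequence if, for every $t\in\Delta$, there is $i\in[n]$ such that $y_i\geqslant q_i(t_i)$.
\end{defn}

In the rest of this subsection $(x^k)$ is a fixed stable sequence in $X$.

\begin{prop}\label{capin}
A tensor $U$ which contains all but finitely many of the $x^k$ contains every cap.
\end{prop}
\begin{pf}
We can assume that all the $x^k$ are in $U$. Let $y$ be a cap. The set $J_i=\{t\in[0,1]:y_i\not\geqslant q_i(t)\}$ is an interval containing $0$. Let $\tau_i$ be its supremum. No $t\in\prod_iJ_i$ has $\sum_it_i\geqslant1$, since dividing by the sum would give a point of $\Delta\cap\prod_iJ_i$. Therefore either $\sum_i\tau_i<1$, or $\sum_i\tau_i=1$ and $\tau_j\notin J_j$ for some $j$.

Fix $\varepsilon\in(0,1)$. Choose simple functions $\rho_i$ with positive rational values, and sets $G_i$ with $\mu_i(G_i)>1-\varepsilon$, such that $y_i<\rho_i\leqslant y_i+\varepsilon$ on $G_i$. The functions $\one_{\{x_i^k\geqslant\rho_i\}}$ converge weakly to
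\[
f_i=\sum_r\one_{\{\rho_i=r\}}\,g_{i,r}\leqslant1 .
\]
By (\ref{notabove}), $f_i<t$ on $G_i$ for every $t\in[0,1]\setminus J_i$. Hence $f_i\leqslant\tau_i$ on $G_i$. In the second case above we also have $f_j<\tau_j$ on $G_j$. We then shrink $G_j$, keeping $\mu_j(G_j)>1-\varepsilon$, so that $f_j$ is bounded on $G_j$ by a constant smaller than $\tau_j$. In both cases there are $\eta>0$ and $s_i\geqslant0$ such that
\[
\sum_is_i<1\qquad\hbox{and}\qquad f_i+\eta\leqslant s_i\ \hbox{ on }G_i .
\]
By Mazur's lemma in $\bigoplus_iL^2(\mu_i)$, convex combinations of the vectors $(\one_{\{x^k_i\geqslant\rho_i\}})_{i\in[n]}$ approach $(f_i)_{i\in[n]}$ in norm. So there are a probability $w$ on some $[N]$, and sets $G_i'\subset G_i$ with $\mu_i(G'_i)>1-2\varepsilon$, such that
\[
w\big(\{k:x_i^k(\omega)\geqslant\rho_i(\omega)\}\big)\leqslant s_i\qquad(i\in[n],\ \omega\in G_i').
\]
Let $z\in U$ be given by Lemma \ref{quantile}. For $\omega\in G'_i$ the set of indices just displayed is one of the sets $D$ in (\ref{eqz}), so $z_i(\omega)<\rho_i(\omega)\leqslant y_i(\omega)+\varepsilon$. The point $z\vee y$ is in $U$, and it tends to $y$ in measure as $\varepsilon\to0$. By Proposition \ref{closed}, $y\in U$.
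\end{pf}

For the converse we have to construct tensors. Let $(\Omega,\mu)$ be the product of the spaces $(\Omega_i,\mu_i)$. For $f\in L^1(\mu)$, the marginal $M_if\in L^1(\mu_i)$ is obtained by integrating in all the variables but the $i$-th. Given $r=(r_1,\dots,r_n)$ and $t\in[0,1]^n$, we attach to each $y\in X$ the box
\begin{equation}\label{box}
E_{r,t}(y)=\prod_{i\in[n]}\big(\{y_i<r_i\}\cap\{g_{i,r_i}\geqslant t_i\}\big)\subset\Omega .
\end{equation}
We call $(r,t)$ a {\bf test} if $\sum_it_i\geqslant1$ and if, for each $i$, either $t_i$ is rational or $\mu_i(g_{i,r_i}=t_i)>0$. There are countably many tests.

\begin{lem}\label{tests}
If $y\in X$ is not a cap, then $\mu(E_{r,t}(y))>0$ for some test $(r,t)$.
\end{lem}
\begin{pf}
By (\ref{notabove}) there are $t\in\Delta$ and $r$ with $\mu(E_{r,t}(y))>0$. Let $\sigma_i\geqslant t_i$ be the essential supremum of $g_{i,r_i}$ on $\{y_i<r_i\}$. If $\sigma_i=t_i$ for all $i$, then $g_{i,r_i}=t_i$ on the $i$-th side of the box, so $(r,t)$ is a test. Otherwise $\sum_i\sigma_i>1$. Choose nonnegative rationals $t'_i$ with $\sum_it'_i\geqslant1$, such that $t'_i<\sigma_i$ if $\sigma_i>0$ and $t'_i=0$ if $\sigma_i=0$. The test $(r,t')$ has the required property.
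\end{pf}

The next lemma shows that the mass of a density can be moved out of the box $E_{r,t}(x^k)$, for large $k$, with almost no effect on its marginals.

\begin{lem}\label{densities}
For each test $(r,t)$ there is a uniformly bounded sequence of nonnegative measurable functions $h^k$ on $\Omega$ such that:\\
$(1)$ $h^k=0$ on $E_{r,t}(x^k)$;\\
$(2)$ $M_i(fh^k)\to M_if$ in $L^1(\mu_i)$ for all $f\in L^1(\mu)$ and all $i\in[n]$.
\end{lem}
\begin{pf}
Let $s_i=t_i/\sum_jt_j\leqslant t_i$ and $B_i=\{g_{i,r_i}\geqslant t_i\}$. If $s_i=0$ put $\varphi^k_i=0$. Otherwise put
\[
\varphi_i^k=\frac{s_i}{g_{i,r_i}}\,\one_{\{x^k_i\geqslant r_i\}}\ \hbox{ on }B_i,\qquad\varphi_i^k=s_i\ \hbox{ outside }B_i .
\]
Then $0\leqslant\varphi_i^k\leqslant1$ and $\varphi^k_i\to s_i$ weakly. Put $\psi_i^k=(1-\varphi_i^k)/(1-s_i)$ if $s_i<1$, and $\psi_i^k=1$ if $s_i=1$. The functions $\psi^k_i$ are nonnegative, uniformly bounded, and tend weakly to $1$. Moreover
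\begin{equation}\label{cancel}
\varphi_i^k+(1-s_i)\psi_i^k\to1\quad\hbox{in the norm of }L^1(\mu_i).
\end{equation}
Indeed, the left side equals $1$ if $s_i<1$, while $\|1-\varphi^k_i\|_1=1-\int\varphi_i^k\to0$ if $s_i=1$. Define
\[
h^k(\omega)=\sum_{j\in[n]}\varphi^k_j(\omega_j)\prod_{l\neq j}\psi_l^k(\omega_l).
\]
On $E_{r,t}(x^k)$ every $\varphi^k_j(\omega_j)$ vanishes, which proves $(1)$.

The operators $f\mapsto M_i(fh^k)$ are uniformly bounded. By linearity and density it is enough to prove $(2)$ for $f(\omega)=\prod_lf_l(\omega_l)$ with each $f_l$ bounded. In that case $M_i(fh^k)=f_i\,(\alpha_k\varphi_i^k+\beta_k\psi_i^k)$, where
\[
\alpha_k=\prod_{l\neq i}\int f_l\psi^k_l,\qquad
\beta_k=\sum_{j\neq i}\Big(\int f_j\varphi_j^k\Big)\prod_{l\neq i,j}\int f_l\psi_l^k .
\]
Let $\alpha=\prod_{l\neq i}\int f_l$. Then $\alpha_k\to\alpha$ and $\beta_k\to\alpha\sum_{j\neq i}s_j=(1-s_i)\alpha$. By (\ref{cancel}), $M_i(fh^k)\to\alpha f_i=M_if$.
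\end{pf}

\begin{prop}\label{caponly}
There are a regular individually quasi-Leontief function $u:X\to[0,1]$ and a subsequence $(x^{k_l})$ such that $u(x^{k_l})\to1$ and $\{u=1\}$ is exactly the set of caps.
\end{prop}
\begin{pf}
Number the tests $a=1,2,\dots$. For the test $a$, write $E_a(y)$ for the box (\ref{box}) and $h_a^k$ for the functions of Lemma \ref{densities}. Fix a countable generating algebra on each $\Omega_i$, and list the boxes with sides in these algebras as $R_1=\Omega,R_2,\dots$.

\medskip\noindent
$(a)$ {\it The subsequence.} We choose $k_1<k_2<\cdots$ so that the functions
\[
H^m_{a,m}=1,\qquad H^l_{a,m}=h_a^{k_{m+1}}\cdots h_a^{k_l}\quad(l>m)
\]
satisfy
\begin{equation}\label{choice}
\big\|M_i\big(\one_{R_b}(H^l_{a,m}-H^{l-1}_{a,m})\big)\big\|_1\leqslant2^{-l}
\qquad(i\in[n],\ \ a,b\leqslant m<l).
\end{equation}
Once $k_1,\dots,k_{l-1}$ are chosen, these are finitely many conditions on $k_l$. Each of them holds for large $k_l$, by Lemma \ref{densities} with $f=\one_{R_b}H^{l-1}_{a,m}$.

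\medskip\noindent
$(b)$ {\it The limiting set functions.} For $a\leqslant m$ and measurable $Z\subset\Omega$ put
\[
\pi_{a,m}(Z)=\limsup_{l\to\infty}\int_ZH^l_{a,m}\,d\mu .
\]
This set function is monotone and finitely subadditive. By (\ref{choice}) with $b=1$, the marginals $M_iH^l_{a,m}$ converge in $L^1(\mu_i)$ to a function $\gamma_{a,m,i}$ with $\|\gamma_{a,m,i}-1\|_1\leqslant2^{-m}$. Therefore, for measurable $A\subset\Omega_i$,
\begin{equation}\label{marg}
\pi_{a,m}(\{\omega:\omega_i\in A\})=\int_A\gamma_{a,m,i}\,d\mu_i\leqslant\mu_i(A)+2^{-m}.
\end{equation}
Summing (\ref{choice}) over $l>m$ also gives
\begin{equation}\label{lower}
\pi_{a,m}(R_b)\geqslant\mu(R_b)-2^{-m}\qquad(b\leqslant m).
\end{equation}
Let $E=\prod_iE_i$ be a box with $\mu(E)>0$. Choose $R_b=\prod_iR_{b,i}$ with $\sum_i\mu_i(R_{b,i}\triangle E_i)<\mu(E)/3$. Then $\mu(R_b)\geqslant2\mu(E)/3$, and $R_b$ is covered by $E$ and the $n$ sets $\{\omega:\omega_i\in R_{b,i}\setminus E_i\}$. From (\ref{marg}) and (\ref{lower}) we get
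\begin{equation}\label{positive}
\pi_{a,m}(E)\geqslant\mu(E)/3-(n+1)2^{-m}>0\quad\hbox{for all large }m.
\end{equation}

\noindent
$(c)$ {\it The tensors.} For $a\leqslant m$ let
\[
V_{a,m}=\{y\in X:\pi_{a,m}(E_a(y))=0\}.
\]
This set is upward, since $E_a(y)$ decreases when $y$ increases. Suppose that $(y_{-i},c^j)\in V_{a,m}$ for $j=1,2,\dots$, and let $y_i=\inf_jc^j$. The sets
\[
A_N=\{y_i<r_i\}\setminus\bigcup_{j\leqslant N}\{c^j<r_i\},
\]
where $r_i$ comes from the test $a$, decrease to the empty set. The box $E_a(y)$ is covered by the boxes $E_a(y_{-i},c^j)$, $j\leqslant N$, and by $\{\omega:\omega_i\in A_N\}$. By (\ref{marg}),
\[
\pi_{a,m}(E_a(y))\leqslant\int_{A_N}\gamma_{a,m,i}\,d\mu_i\longrightarrow0\qquad(N\to\infty).
\]
So $y\in V_{a,m}$, and $V_{a,m}$ is a tensor by Lemma \ref{countable}. If $l'\geqslant l>m$, then $H^{l'}_{a,m}$ has the factor $h_a^{k_l}$, which vanishes on $E_a(x^{k_l})$. Hence $x^{k_l}\in V_{a,m}$ for all $l>m$.

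\medskip\noindent
$(d)$ {\it The function.} The tensors $U_m=\bigcap_{a\leqslant m'\leqslant m}V_{a,m'}$ decrease with $m$, and $x^{k_l}\in U_m$ for $l>m$. Every cap belongs to $\bigcap_mU_m$ by Proposition \ref{capin}. No other point does, by Lemma \ref{tests} and (\ref{positive}). Put
\[
u=\sum_{m\geqslant1}2^{-m}\one_{U_m}.
\]
Each upper level set of $u$ is $X$, one of the $U_m$, or $\bigcap_mU_m$, and is therefore a tensor. Finally $u(x^{k_l})\geqslant1-2^{1-l}$ and $\{u=1\}=\bigcap_mU_m$.
\end{pf}

\subsection{A characterization of Property (EM)}

\begin{thm}\label{main}
Let $S$ be a nonempty comprehensive subset of a product $X$ of function lattices. The following statements are equivalent:\\
$(1)$ for every regular individually quasi-Leontief function $u$ on $X$, with values in any totally ordered set, $\arg\!\max(u;S)$ is nonempty and each of its points dominates an efficient maximizer; that is, $S$ has Property (EM);\\
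$(2)$ every regular individually quasi-Leontief function $u:X\to[0,1]$ attains its supremum on $S$;\\
$(3)$ every stable sequence in $S$ has a cap in $S$.
\end{thm}
\begin{pf}
Clearly $(1)$ implies $(2)$. Assume $(2)$ and take a stable sequence in $S$. The function of Proposition \ref{caponly} has supremum $1$ on $S$, so a maximizer is a cap. This proves $(3)$.

Assume $(3)$, and suppose that a regular individually quasi-Leontief function $u:X\to\Lambda$ has no maximizer on $S$. The sets $\{z\in S:u(z)<u(x)\}$, $x\in S$, then cover $S$. They are open in $S$ by Proposition \ref{closed}. Since $S$ is separable and metrizable, it is covered by countably many of them, given by points $x^1,x^2,\dots$ of $S$. Replacing $x^k$ by the best of the first $k$ points, we can assume that $u(x^k)$ is nondecreasing. Let $y\in S$ be a cap of a stable subsequence. For each $k$ the tensor $\{u\geqslant u(x^k)\}$ contains all but finitely many terms of that subsequence, so it contains $y$ by Proposition \ref{capin}. Thus $y$ is not covered, a contradiction. Lemma \ref{descent} completes the proof of $(1)$.
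\end{pf}

\begin{defn}
Let $S_i\subset X_i$ be nonempty and comprehensive. A number $t\in[0,1]$ is an escape level of $S_i$ if there is a stable sequence in $S_i$ such that no element of $S_i$ dominates its quantile $q_i(t)$. The set of escape levels is denoted by $T(S_i)$.
\end{defn}

The set $T(S_i)$ is an interval containing $0$. It does not depend on the other factors.

\begin{thm}\label{sumrule}
Let $S_i\subset X_i$, $i\in[n]$, be nonempty comprehensive subsets of function lattices. Then $\prod_iS_i$ has Property (EM) if and only if
\begin{equation}\label{sum}
t_1+\cdots+t_n<1\qquad\hbox{for all }t\in T(S_1)\times\cdots\times T(S_n).
\end{equation}
\end{thm}
\begin{pf}
Since the $T(S_i)$ are intervals containing $0$, (\ref{sum}) says that $\prod_iT(S_i)$ does not meet $\Delta$. Suppose that $t$ belongs to both sets. For each $i$ choose a stable sequence in $S_i$ such that no element of $S_i$ dominates $q_i(t_i)$. Together these form a stable sequence in $\prod_iS_i$ with no cap in $\prod_iS_i$. By Theorem \ref{main}, (EM) fails.

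Conversely, assume (\ref{sum}) and take a stable sequence in $\prod_iS_i$, with quantiles $q_i$. Fix $i$. The interval $K_i=[0,1]\setminus T(S_i)$ contains $1$, by (\ref{sum}). Choose a nonincreasing sequence $t^m\in K_i$ such that every $t\in K_i$ satisfies $t\geqslant t^m$ for large $m$. Choose $a^m\in S_i$ with $a^m\geqslant q_i(t^m)$. Take a stable subsequence of $(a^m)$, with weak limits $g'_r$ and quantiles $q'$.

If $t\in K_i$, then $a^m\geqslant q_i(t)$ for large $m$. So $g'_r=1$ on $\{q_i(t)\geqslant r\}$, and therefore $q'(1)\geqslant q_i(t)$. Since $1$ is not an escape level, some $y_i\in S_i$ dominates $q'(1)$. We have found $y_i\in S_i$ with $y_i\geqslant q_i(t)$ for all $t\in K_i$. Every $t\in\Delta$ has a coordinate $t_i\in K_i$, so $(y_1,\dots,y_n)$ is a cap. Apply Theorem \ref{main}.
\end{pf}

\begin{cor}\label{atomic}
If all the measures $\mu_i$, with at most one exception, are purely atomic, then a nonempty comprehensive set $S\subset X$ has Property (EM) if and only if it is inductive.
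\end{cor}
\begin{pf}
Assume (EM) and let $C$ be a chain in $S$. Let $\Lambda$ be the set of comprehensive subsets of $C$, ordered by inclusion, and put $u(x)=C\cap\dn x$. Each upper level set of $u$ is $X$ or an intersection of sets $\up c$, so it is a tensor. A maximizer of $u$ on $S$ is an upper bound of $C$.

Assume now that $S$ is inductive and that $\mu_i$ is purely atomic for $i<n$. Let $(x^k)$ be a stable sequence in $S$. For all $i$ and $r$ the measure of $\{g_{i,r}=1\}\cap\{x^k_i<r\}$ tends to $0$. Pass to a subsequence along which these measures are summable for each pair $(i,r)$. By the Borel--Cantelli lemma, $\liminf_kx^k_i\geqslant q_i(1)$. The points $\inf_{l\geqslant k}x^l$ form a chain in $S$, and an upper bound $y\in S$ satisfies $y_i\geqslant q_i(1)$ for all $i$.

For $i<n$, the function $g_{i,r}$ is $0$ or $1$ on each atom, so $q_i(t)=q_i(1)$ for all $t>0$. Every $t\in\Delta$ has either $t_n=1$ or $t_i>0$ for some $i<n$. Hence $y$ is a cap, and Theorem \ref{main} applies.
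\end{pf}

\begin{expl}[Sets with and without Property (EM)]\rm\quad\\
Here every $X_i$ is $L^p_+[0,1]$. A sequence of independent and identically distributed functions $x^k$ is stable, and $g_r$ is the constant equal to the measure of $\{x^1\geqslant r\}$. This is because a bounded orthogonal sequence tends weakly to $0$.

\medskip\noindent
$\boldsymbol{[1]}$ {\bf (Budget sets)} For $0<c<1$ let $Q_c=\{x:x\leqslant1,\ \int x\leqslant c\}$. This set is convex and bounded above, and it contains the supremum of each of its chains. By Corollary \ref{atomic} and Theorem \ref{sumrule} with $n=1$, the number $1$ is not an escape level. For $c<t<1$ take independent sets $A_k$ of measure $t$ and put $x^k=(c/t)\one_{A_k}$. Then $q(t)$ is the constant $c/t>c$. Hence $T(Q_c)=[0,1)$, and {\it no product of two budget sets has Property (EM)}. Such a product nevertheless satisfies the hypotheses on $S$ of \cite[Theorem 2.4.3]{blh1}.

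\medskip\noindent
$\boldsymbol{[2]}$ {\bf (Every threshold occurs)} Let $A_k$ be independent sets of measure $c\in(0,1)$ and let $P_c=\bigcup_k\dn\one_{A_k}$. The sequence $(\one_{A_k})$ has $q(c)=1$, so $c$ is an escape level. Let $t>c$ and take a stable sequence in $P_c$. If a subsequence lies below a single $\one_{A_k}$, then $q(t)\leqslant\one_{A_k}$. Otherwise a subsequence lies below the indicators of distinct sets $A_k$, so that $g_r\leqslant c$ and $q(t)=0$. Hence $T(P_c)=[0,c]$, and
\[
P_{c_1}\times\cdots\times P_{c_n}\hbox{ has Property (EM)}\iff c_1+\cdots+c_n<1 .
\]
For $c=1/(n+1)$, the $n$-th power of $P_c$ has Property (EM) and the $(n+1)$-th power does not.

\medskip\noindent
$\boldsymbol{[3]}$ {\bf (Allocations of a common resource)} Let $n\geqslant2$ and $S=\{x\in X:\sum_ix_i\leqslant1\}$, which is not a product. {\it It has Property (EM) if and only if $n=2$.}

Let $n=2$ and take a stable sequence in $S$. We have $q_i(t)\leqslant1$ for $t>0$, and $g_{1,r_1}+g_{2,r_2}\leqslant1$ whenever $r_1+r_2>1$. It follows that $q_1(1)+q_2(t)\leqslant1$ for all $t>0$. So $(q_1(1),1-q_1(1))$ is a cap in $S$.

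Let $n\geqslant3$. Take the vectors $(x^k_1,x^k_2,x^k_3)$ independent and uniformly distributed on $\{\xi\in\mathbb{R}^3_+:\xi_1+\xi_2+\xi_3=1\}$, and put $x_i^k=0$ for $i>3$. Then $q_i(t)=1-\sqrt t$ for $i\leqslant3$ and $t>0$. Given $y\in S$, let $m_i$ be the essential infimum of $y_i$. From $m_1+m_2+m_3\leqslant1$ we get $\sigma=\sum_{i\leqslant3}(1-m_i)^2\geqslant4/3$. Put $t_i=(1-m_i)^2/\sigma$ for $i\leqslant3$ and $t_i=0$ for $i>3$. Then $t\in\Delta$ and $q_i(t_i)>m_i$ for all $i$, so $y$ is not a cap.
\end{expl}

\subsection{Non regular functions}\label{subsecnonreg}

The existence theorem of \cite{blh1} for globally quasi-Leontief functions does not need regularity. For individually quasi-Leontief functions it cannot be dispensed with. The product of two copies of the triangle $\{\xi\in\mathbb{R}^2_+:\xi_1+\xi_2\leqslant1\}$ has Property (EM) by Corollary \ref{atomic}, but it fails the following condition.

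\begin{thm}\label{nonregular}
Let $S_i\subset X_i=\mathbb{R}^{d_i}_+$, $i\in[n]$, be nonempty comprehensive sets. Every individually quasi-Leontief function on $X$, regular or not, has an efficient maximizer on $S=\prod_iS_i$ if and only if all the $S_i$ are inductive and at most one of them has infinitely many maximal elements.
\end{thm}
\begin{pf}
Assume that all the $S_i$ are inductive and that $S_1,\dots,S_{n-1}$ have finitely many maximal elements. By Zorn's lemma each point of $S_i$ lies below a maximal one. Since $u$ is isotone, it is enough to maximize finitely many quasi-Leontief functions $v=u[x_{-n}]$ on $S_n$. As in \cite[Theorem 2.4.3]{blh1}, the points $v^\circ(a)$, $a\in S_n$, form a chain in $S_n$, and an upper bound of this chain in $S_n$ maximizes $v$. Lemma \ref{descent} gives an efficient maximizer.

\medskip\noindent
Conversely, assume that maximizers always exist. By Corollary \ref{atomic}, $S$ is inductive, and so is each $S_i$. Suppose that $S_1$ and $S_2$ both have infinitely many maximal elements. Choose distinct maximal elements $a^1,a^2,\dots$ of $S_1$ such that each of the $d_1$ coordinate sequences is monotone. Separating the coordinates, write $a^k=c^k\vee e^k$ with $c^k$ nondecreasing and $e^k$ nonincreasing. For $x_1\in X_1$ let
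\[
\alpha(x_1)=\sup\{k:x_1\geqslant c^k\},\qquad\alpha'(x_1)=\inf\{k:x_1\geqslant e^k\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. For $0\leqslant k\leqslant\infty$, each of the sets $\{\alpha\geqslant k\}$ and $\{\alpha'\leqslant k\}$ is empty or has the form $\up a$.

If $\alpha'(x_1)=k<\alpha(x_1)$, then $x_1\geqslant c^{k+1}\vee e^k$. So $x_1$ dominates both $a^k$ and $a^{k+1}$, and cannot be in $S_1$. Thus $\alpha\leqslant\alpha'$ on $S_1$, and consequently $\alpha(a^k)=\alpha'(a^k)=k$. Define $b^k$, $\beta$ and $\beta'$ in the same way from $S_2$.

For $k,l\in\{0,1,\dots,\infty\}$ put
\[
F(k,l)=3-2^{1-k}+2^{-l}+\one_{\{l<\infty\}},
\]
where $2^{-\infty}=0$. This function is positive, strictly increasing in $k$ and strictly decreasing in $l$. We have $F(l,l)=4-2^{-l}$ for finite $l$, and $F(\infty,\infty)=3$. Let
\[
u(x)=F\big(\alpha(x_1),\beta'(x_2)\big)\ \hbox{ if }\alpha'(x_1)\leqslant\beta(x_2),\qquad u(x)=0\ \hbox{ otherwise.}
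\]
If $u(x)=0$, every section of $\{u\geqslant u(x)\}$ is $\up0$. If $u(x)>0$, its sections through $x$ in the first two variables are
\[
\{\alpha\geqslant\alpha(x_1)\}\cap\{\alpha'\leqslant\beta(x_2)\}\quad\hbox{and}\quad
\{\beta'\leqslant\beta'(x_2)\}\cap\{\beta\geqslant\alpha'(x_1)\},
\]
and in the other variables they are $\up0$. All of these have the form $\up a$, so $u$ is individually quasi-Leontief.

If $x\in S$ and $u(x)>0$, then $\alpha(x_1)\leqslant\alpha'(x_1)\leqslant\beta(x_2)\leqslant\beta'(x_2)$. With $l=\beta'(x_2)$ this gives $u(x)\leqslant F(l,l)<4$. On the other hand $u(a^k,b^k,0,\dots,0)=4-2^{-k}$. So $u$ has no maximizer on $S$, a contradiction.
\end{pf}

\end{document}
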